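\documentclass[amsmath,amssymb,pre]{revtex4}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the formal equivalence of the TAP and replica methods\\ in the SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the formal equivalence, due to Cavagna, Giardina, Parisi and M\'ezard [2003 {\it J. Phys. A} {\bf 36} 1175], between the Thouless-Anderson-Palmer (TAP) and replica treatments of the Sherrington-Kirkpatrick model. As in their work, the statement is an identity between steepest descent actions. TAP solutions are counted with the sign of the Hessian determinant, and the TAP action is taken on its supersymmetric branch with $B=0$. Completing two squares reduces the problem to a spin in a Gaussian field. One integral then gives both the replica action, for an arbitrary overlap matrix, and the relation between the annealed complexity and the free energy with one step of replica symmetry breaking. The same integral settles all the saddle point equations.
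\end{abstract}

\maketitle

\section{Introduction}

There are two classic routes to the statics of the Sherrington-Kirkpatrick (SK) model \cite{sk}. The replica method averages the powers of the partition function $Z$. The method of Thouless, Anderson and Palmer (TAP) \cite{tap} works with a free energy $F_{TAP}$ of the local magnetizations, and sums over its stationary points.

Agreement between the two can be asked for at two levels. The strong requirement is that the sum $Z_{TAP}$ of the Boltzmann weights of the TAP solutions reproduce the replica calculation,
\begin{equation}
\overline{Z_{TAP}^{\,n}}\ \sim\ \overline{Z^n}\ ,
\label{strong}
\end{equation}
before any Ansatz is made on the overlaps. De Dominicis and Young (DDY) \cite{ddy} obtained this by imposing conditions which they attributed to a vanishing complexity of the dominant states. The weak requirement concerns the complexity $\Sigma(f)$, the entropy of the TAP solutions with free energy density $f$, computed by Bray and Moore (BM) \cite{bm}. It should vanish at the static free energy.

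Cavagna, Giardina, Parisi and M\'ezard (CGPM) \cite{cgpm} treated both questions by means of the Becchi-Rouet-Stora-Tyutin (BRST) supersymmetry of the TAP integral \cite{kurchan,cgg}. They showed that (\ref{strong}) needs no hypothesis on the complexity, and that the annealed complexity is
\begin{equation}
\Sigma=\beta x\,[\,f-F_{1RSB}(q,x)\,]\ .
\label{weak}
\end{equation}
Here $F_{1RSB}$ is the free energy with one step of replica symmetry breaking, with overlaps $0$ and $q$ and breaking point $x$. These results are {\it formal} in a definite sense. They compare steepest descent actions and their saddle points. On the TAP side the modulus of the Hessian determinant is dropped, and one keeps the BRST-symmetric points at which the BM parameter $B$ is zero. We prove (\ref{strong}) and (\ref{weak}) in this same sense. We make no claim about which saddle point dominates the TAP integral.

The closest earlier work, and the most economical derivation of both results known to us, is that of Annibale, Cavagna, Giardina, Parisi and Trevigne \cite{acgpt} (see also \cite{acgp}). It extends the calculation of CGPM to $n$ replicas and recovers an Ansatz of Bray, Moore and Young \cite{bmy}. Like CGPM, these authors integrate out the auxiliary fields, eliminate part of the order parameters, translate the Ward identities into the remaining ones with the help of the saddle point equations, and substitute back. One must then check that the unused equations hold. This is a separate calculation in \cite{cgpm}, and is asserted without details in Section III\,B of \cite{acgpt}. The rigorous literature addresses different statements with heavier tools. Chen and Panchenko \cite{cp} express the free energy through the TAP functional with a constrained self-overlap. Boursier \cite{b1,b2} studies the counterpart of (\ref{weak}) for a generalized TAP functional.

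Our proof starts from the usual integral representation and avoids all the steps just listed. We write the disorder average in terms of the variable $p$ to which a magnetic field couples. The exponent then consists of a Gaussian random field term, a function of the overlaps, and two perfect squares. At the BRST points the squares vanish together with their gradients, so only the random field acts on a site. The TAP equation of a single spin in a field has exactly one solution, and both the action and the saddle point equations can be read off from it. Neither the supersymmetry nor the calculation of DDY is used. We also obtain a converse to (\ref{strong}): for integer $n$, every real replica saddle point comes from a TAP saddle point.

Several ingredients are borrowed. The Gaussian field reweighted by a power of $\cosh$ is that of the cavity method \cite{mpv}, and completing a square to compare the SK model with independent spins is familiar from Guerra's sum rules \cite{guerra}. The reading of the BRST relations as linear response is in \cite{clpr,rizzo}. A shift of the auxiliary field by half the amount we use is implicit in \cite{bm} (see \cite{clpr,acgpt}). Formula (\ref{A}) below, and its expansion in spins, are in \cite{acgpt}.

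Section II contains the whole calculation. We deduce (\ref{strong}) in Section III and (\ref{weak}) in Section IV. Section V makes contact with the Legendre transform method, and Section VI concludes.

\section{The Gaussian field in the TAP integral}

\subsection{Definitions}

The couplings $J_{ij}=J_{ji}$, $i<j$, are independent centered Gaussian variables of variance $1/N$, and a bar denotes their average. We fix $\beta>0$ and a field $h$, in which $\beta$ is absorbed, so that $Z=\sum_\sigma\exp(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i)$. For $m\in(-1,1)^N$, the function $\Phi=\beta F_{TAP}$ is
\begin{equation}
\Phi(m)=\sum_i\phi(m_i)-\beta\sum_{i<j}J_{ij}m_im_j-\frac{N\beta^2}{4}\Big(1-\frac1N\sum_i m_i^2\Big)^2 ,
\label{Phi}
\end{equation}
with $\phi(m)=m\tanh^{-1}m+\frac12\log(1-m^2)-\log2-hm$. The map $m\mapsto y=\phi'(m)$ is a bijection of $(-1,1)$ onto the real line, and
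\begin{equation}
m=\tanh(h+y)\ ,\qquad ym-\phi(m)=\log 2\cosh(h+y)\ ,\qquad 1/\phi''(m)=1-m^2\ .
\label{legendre}
\end{equation}

Let $Z_{TAP}(x)$ be the sum of $e^{-x\Phi}$ over the solutions of $\nabla\Phi=0$, each taken with the sign of $\det\nabla^2\Phi$. The partition function is the case $x=1$, and the parameter $u$ of CGPM is $-x$. The standard representation is
\begin{equation}
Z_{TAP}(x)=\int\prod_i\frac{dm_i\,d\hat m_i}{2\pi i}\,d\bar\psi_i\,d\psi_i\
\exp\big[-x\Phi+\hat m\cdot\nabla\Phi+\bar\psi\cdot\nabla^2\Phi\,\psi\big]\ .
\label{rep}
\end{equation}
The imaginary variables $\hat m_i$ produce $\delta(\nabla\Phi)$, and the Grassmann integral is normalized by $\int e^{\bar\psi\cdot M\psi}=\det M$.

In the $n$-th power of (\ref{rep}), each site carries $n$-component vectors $m,\hat m,\bar\psi,\psi$. The first term of (\ref{Phi}) gives each site the measure
\begin{equation}
d\omega=\prod_{a=1}^n\frac{dm_a\,d\hat m_a}{2\pi i}\,d\bar\psi_a\,d\psi_a\
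\exp\big[-x\phi(m_a)+\hat m_a\phi'(m_a)+\bar\psi_a\psi_a\,\phi''(m_a)\big]\ .
\end{equation}
An extra field $y_a$ on replica $a$ replaces $\phi(m_a)$ by $\phi(m_a)-y_am_a$. This multiplies $d\omega$ by $e^{y\cdot p}$, where
\begin{equation}
p=x\,m-\hat m\ .
\label{p}
\end{equation}
We therefore take as observables the four $n\times n$ matrices
\[
O=(mm^\top,\ mp^\top,\ pp^\top,\ \bar\psi\psi^\top)\ ,
\]
and call $\Omega=(Q,R,V,T)$ their averages over the $N$ sites. We write $D$ for the diagonal matrix with entries $1-Q_{aa}$.

Finally, we recall the steepest descent rule, which gives the word {\it formal} its meaning. In an integral $\int\prod_i d\omega_i\,e^{NG(\Omega)}$ one fixes $\Omega$ with multipliers $\Lambda$. The sites decouple, and the integrand becomes $e^{NS}$, with the {\it action}
\begin{equation}
S(\Omega,\Lambda)=G(\Omega)-\Lambda\cdot\Omega+\log\int d\omega\ e^{\Lambda\cdot O}\ .
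\label{S}
\end{equation}
Its {\it saddle point equations} are
\begin{equation}
\Lambda=\nabla G(\Omega)\ ,\qquad \Omega=\langle O\rangle\ ,
\label{saddle}
\end{equation}
where $\langle\cdot\rangle$ is the normalized average with weight $d\omega\,e^{\Lambda\cdot O}$. When we speak of the action or of an average at a point $\Omega$, the multipliers are given by the first of these equations.

\subsection{The average over the disorder}

The second term of (\ref{Phi}) contributes $\beta\sum_{i<j}J_{ij}K_{ij}$ to the exponent, where
\[
K_{ij}=p_i\cdot m_j+m_i\cdot p_j-x\,m_i\cdot m_j-\bar\psi_i\cdot\psi_j-\bar\psi_j\cdot\psi_i
\]
and the dots are sums over replicas. The Gaussian average replaces this contribution by
\begin{equation}
\frac{\beta^2}{4N}\sum_{i\ne j}K_{ij}^2\ \simeq\
\frac{N\beta^2}{4}\tr\big[\,2QV+2R^2-4xQR+x^2Q^2-2T^2\,\big]\ .
\label{coupling}
\end{equation}
In replica $a$, the third term of (\ref{Phi}) has gradient $\beta^2D_{aa}m_i^a$ and Hessian $\beta^2D_{aa}\delta_{ij}-2\beta^2m_i^am_j^a/N$. Its contribution is therefore
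\begin{equation}
\simeq\ \frac{N\beta^2}{4}\tr\big[\,xD^2+4D\,(xQ-R+T)\,\big]\ .
\label{onsager}
\end{equation}

The sign $\simeq$ omits two kinds of terms, which are also omitted in \cite{cgpm}. The first is $-\frac{\beta^2}{4N}\sum_iK_{ii}^2$. It is a site average with no factor $N$, so it is not part of the action. The others are $N$ times products of two site averages, each with unequal numbers of $\psi$ and $\bar\psi$. Setting these averages and their multipliers to zero solves their own equations (\ref{saddle}), and changes neither the other equations nor the action.

Adding (\ref{coupling}) and (\ref{onsager}) and completing the squares in $R$ and $T$, we find
\begin{equation}
G=\frac{\beta^2}{4}\tr\big[\,xD^2-x^2Q^2+2QV\,\big]
+\frac{\beta^2}{2}\tr\big[\,(R-D-xQ)^2-(T-D)^2\,\big]\ .
\label{G}
\end{equation}
The gradient of the first trace with respect to $Q$ is $2(V-xD-x^2Q)$. So for each real positive semidefinite $Q$ there is one point $\Omega(Q)$ where this gradient and the two matrices being squared all vanish:
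\begin{equation}
T=D\ ,\qquad R=D+xQ\ ,\qquad V=xR\ .
\label{brst}
\end{equation}

We call $\Omega(Q)$ a {\it BRST point}, because these are exactly the points selected in \cite{cgpm,acgpt}. Indeed, their parameter $B$ is $\beta^2(D-T)$, and their two BRST relations ask that the averages of $m\hat m^\top$ and $\hat m\hat m^\top$ be $-T$ and $-xT$. By (\ref{p}), these relations together with $B=0$ are equivalent to (\ref{brst}).

\subsection{The one-site integral}

Let $\E$ be the average over a centered Gaussian vector $z\in\mathbb R^n$ with covariance $\beta^2Q$, and put
\begin{equation}
c(z)=\prod_a\,[2\cosh(h+z_a)]^x\ ,\qquad t_a(z)=\tanh(h+z_a)\ ,\qquad
\tilde Q_{ab}=\frac{\E[\,c\,t_at_b\,]}{\E[\,c\,]}\ .
\end{equation}

\medskip\noindent
{\bf Proposition.} {\it Let $n\ge1$ be an integer, $x$ real and $Q$ positive semidefinite. At the point $\Omega(Q)$ the action equals
\begin{equation}
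A(Q)=\frac{\beta^2}{4}\tr\big[\,xD^2-x^2Q^2\,\big]+\log\E[\,c\,]\ ,
\label{A}
\end{equation}
and $\langle O\rangle=\Omega(\tilde Q)$. Hence $\Omega(Q)$ solves all the saddle point equations if and only if $\tilde Q=Q$.}

\medskip\noindent
{\it Proof.} By construction, the only nonzero derivative of $G$ at $\Omega(Q)$ is $\partial G/\partial V=\beta^2Q/2$. Thus $G-\Lambda\cdot\Omega$ is the first term of (\ref{A}), and $\Lambda\cdot O=\frac{\beta^2}{2}\,p\cdot Qp$. We claim that, for every polynomial $g$ and every $s\in\mathbb R^n$,
\begin{equation}
\int d\omega\ e^{\frac{\beta^2}{2}p\cdot Qp+s\cdot p}\ g(m)=\E\big[\,c(z+s)\,g(t(z+s))\,\big]\ .
\label{site}
\end{equation}
Here $\hat m$ is integrated first. For singular $Q$, one-site integrals are understood as limits from positive definite matrices, so we may assume that $z+s$ has a density $\gamma$. The exponential in (\ref{site}) is then
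\[
\int dy\ \gamma(y)\,e^{y\cdot p}=\int dy\ \gamma(y)\,e^{x\,y\cdot m-y\cdot\hat m}\ .
\]
By Fourier inversion, the integral over $\hat m$ sets $y_a=\phi'(m_a)$. The Grassmann integral gives $\prod_a\phi''(m_a)$, which turns $dm$ into $dy$. The remaining factor $\exp\big(x\sum_a[y_am_a-\phi(m_a)]\big)$ is $c(y)$, by (\ref{legendre}). This proves (\ref{site}), and the case $g=1$, $s=0$ gives (\ref{A}).

Now we compute $\langle O\rangle$. Taking $g=m_am_b$ gives $\langle m_am_b\rangle=\tilde Q_{ab}$. Inserting $\bar\psi_a\psi_b$ multiplies the Grassmann integral by $\delta_{ab}/\phi''(m_a)$, so $\langle\bar\psi_a\psi_b\rangle=\delta_{ab}(1-\tilde Q_{aa})$. Inserting $p_b$ amounts to differentiating (\ref{site}) with respect to $s_b$. Since
\begin{equation}
\partial_b(t_a\,c)=\big[\,\delta_{ab}(1-t_a^2)+x\,t_at_b\,\big]\,c\ ,\qquad \partial_a c=x\,t_a\,c\ ,
\label{der}
\end{equation}
we get $\langle m_ap_b\rangle=\delta_{ab}(1-\tilde Q_{aa})+x\tilde Q_{ab}$ and $\langle p_ap_b\rangle=x\langle m_ap_b\rangle$. These are the relations (\ref{brst}) for the matrix $\tilde Q$. \hfill$\square$

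\section{The De Dominicis-Young identity}

\subsection{Comparison with the replica action}

Averaging $Z^n$ over the couplings and linearizing the squared overlaps with real Gaussian integrals, one has the exact formula
\begin{equation}
\overline{Z^n}=e^{-\beta^2n^2/4}\Big(\frac{N\beta^2}{2\pi}\Big)^{n(n-1)/4}\int\prod_{a<b}dq_{ab}\ e^{NA_{SK}(q)}\ ,
\label{HS}
\end{equation}
with the usual replica action \cite{sk},
\begin{equation}
A_{SK}(q)=\frac{n\beta^2}{4}-\frac{\beta^2}{2}\sum_{a<b}q_{ab}^2+\log\sum_{\sigma\in\{\pm1\}^n}w_q(\sigma)\ ,
\qquad
w_q(\sigma)=\exp\Big[\beta^2\sum_{a<b}q_{ab}\sigma_a\sigma_b+h\sum_a\sigma_a\Big]\ .
\label{ASK}
\end{equation}
Its stationary points are the solutions of $q_{ab}=\langle\sigma_a\sigma_b\rangle_q$, the average being taken with weight $w_q$.

\medskip\noindent
{\bf Theorem 1.} {\it Let $x=1$ and let $n\ge1$ be an integer. At every BRST point $\Omega(Q)$ the TAP action equals $A_{SK}(q)$, where $q$ is the off-diagonal part of $Q$. A real array $q$ is a stationary point of $A_{SK}$ if and only if it is the off-diagonal part of some $Q$ for which $\Omega(Q)$ is a saddle point.}

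\medskip\noindent
{\it Proof.} For $x=1$ we have $c=\sum_\sigma e^{\sum_a\sigma_a(h+z_a)}$. For $a\neq b$, the product $c\,t_at_b$ is the same sum with $\sigma_a\sigma_b$ inserted. The Gaussian average of each exponential is $e^{\beta^2\tr Q/2}\,w_q(\sigma)$, so
\begin{equation}
\E[\,c\,]=e^{\beta^2\tr Q/2}\sum_\sigma w_q(\sigma)\ ,\qquad
\tilde Q_{ab}=\langle\sigma_a\sigma_b\rangle_q\quad(a\ne b)\ .
\label{spins}
\end{equation}
Each diagonal element therefore enters (\ref{A}) through $\frac{\beta^2}{4}[(1-Q_{aa})^2-Q_{aa}^2+2Q_{aa}]=\frac{\beta^2}{4}$. This gives $A(Q)=A_{SK}(q)$. If $\tilde Q=Q$, then $q$ is stationary by (\ref{spins}).

Conversely, let $q$ be stationary. Consider the positive semidefinite matrices with off-diagonal part $q$ and diagonal entries at most $1$. They form a compact convex set, which is not empty because it contains $\langle\sigma\sigma^\top\rangle_q$. The continuous map $Q\mapsto\tilde Q$ sends this set into itself: it preserves $q$ by (\ref{spins}), and $\tilde Q$ is an average of matrices $tt^\top$ with $|t_a|<1$. By Brouwer's theorem it has a fixed point. \hfill$\square$

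\medskip
This is the precise form of (\ref{strong}). Every real array $q$ is covered by the identity of the actions, since a large enough diagonal makes $Q$ positive definite. Any Ansatz for $q$, and any rule for continuing it to $n\to0$, thus acts on the same function in the two methods. For integer $n$ there is a further consequence. Laplace's method in (\ref{HS}) gives $\lim N^{-1}\log\overline{Z^n}=\max A_{SK}$, and the maximum is attained at a stationary point. This limit therefore equals the largest value of the TAP action on the BRST saddle points.

No assumption on the complexity has entered. The conditions of DDY, in the form given to them in \cite{cgpm}, are
\[
\langle\,\hat m_a\,g(m_a)+\bar\psi_a\psi_a\,g'(m_a)\,\rangle=0
\]
for polynomials $g$. They hold at every BRST point, because differentiating (\ref{site}) gives $\langle p_ag\rangle=\langle(1-m_a^2)g'+x\,m_ag\rangle$.

\subsection{Why the statement is formal}

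One cannot read (\ref{strong}) as an equality between $N^{-1}\log Z$ and the corresponding sum over {\it all} local minima of (\ref{Phi}). The well-known obstruction is the point $m=0$ at $h=0$. It is a TAP solution with weight $2^Ne^{N\beta^2/4}$ and Hessian $1+\beta^2-\beta J$. The largest eigenvalue of $J$ tends to $2$ in probability \cite{fk}. Hence, with probability tending to one, $m=0$ is a minimum for $\beta\ne1$, while $Z\le2^Ne^{N\beta+o(N)}$. For $\beta>4$ this single minimum outweighs $Z$ exponentially.

Some selection is therefore necessary. Here, as in \cite{cgpm}, it is made on the saddle points. Whether the BRST saddle point describes physical states is a separate question. Away from the equilibrium free energy it has been found to violate Plefka's stability criterion \cite{clpr,clpr2}.

\section{The Bray-Moore complexity}

We now take $n=1$ and $h=0$, and write $Q=q$. The signed density of TAP solutions at free energy $Nf$ is proportional to $\int dx\,e^{N\beta xf}Z_{TAP}(x)$, taken along the imaginary axis. The action for the annealed complexity is thus $\Sigma=\beta xf+S$, with $x$ as one more variational parameter. We compare it with the one-step free energy at zero mutual overlap \cite{parisi},
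\begin{equation}
\beta F_{1RSB}(q,x)=\frac{\beta^2}{4}\big[\,xq^2-(1-q)^2\,\big]-\frac1x\log\E\big[(2\cosh z)^x\big]\ ,
\label{F1}
\end{equation}
where $z$ has variance $\beta^2q$.

\medskip\noindent
{\bf Theorem 2.} {\it Let $q>0$ and let $x\ne0$ be real. At the BRST point $\Omega(q)$ the action $\Sigma$ is given by (\ref{weak}). If also $x\ne1$, the full set of saddle point equations, including the one for $x$, is equivalent at this point to
\begin{equation}
\frac{\partial F_{1RSB}}{\partial q}=0\ ,\qquad f=\frac{\partial\,(xF_{1RSB})}{\partial x}\ .
\label{two}
\end{equation}
The solutions with $\Sigma=0$ are exactly the stationary points of $F_{1RSB}$ in $(q,x)$, with $f=F_{1RSB}$.}

\medskip\noindent
{\it Proof.} Comparing (\ref{A}) with (\ref{F1}) gives $A=-\beta xF_{1RSB}$, which is (\ref{weak}). The heat equation $\partial_q\E[c]=\frac{\beta^2}{2}\E[c'']$ and (\ref{der}) give
\[
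\frac{\partial A}{\partial q}=\frac{\beta^2}{2}\,x(x-1)(\tilde q-q)\ .
\]
By the Proposition, equations (\ref{saddle}) are then equivalent to the first of (\ref{two}). When they hold, $S$ is stationary in $\Omega$ and $\Lambda$, so its partial derivative in $x$ may be computed along the BRST points at fixed $q$. The equation for $x$ is therefore $\beta f+\partial_xA=0$, which is the second of (\ref{two}). Substituting it in (\ref{weak}) gives $\Sigma=\beta x^2\,\partial_xF_{1RSB}$, and the last assertion follows. \hfill$\square$

\medskip
The Proposition also covers the two excluded values of $x$. At $x=1$ the function $F_{1RSB}$ does not depend on $q$, and the first of (\ref{two}) must be replaced by $\tilde q=q$. At $x=0$ we have $A=0$, as Morse theory requires of an unweighted signed count.

For comparison, the one-site weight in the parameters of CGPM is, up to a constant,
\[
d\omega\ \exp\Big[\frac{\beta^2q}{2}\,\hat m^2-\Delta\,m\hat m+\lambda\,m^2+B\,\bar\psi\psi\Big]\ .
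\]
Their analysis leads to $B=0$, $\Delta=\beta^2qx$ and $\lambda=\beta^2qx^2/2$. These are the values for which the exponent is the perfect square $\beta^2q\,p^2/2$.

\section{The Legendre transform}

Monasson \cite{monasson} obtains the complexity from the free energy density ${\cal F}(x)$ of $x$ real replicas kept in the same state, through
\begin{equation}
\Sigma=\beta xf-\beta{\cal F}(x)\ ,\qquad f={\cal F}'(x)\ .
\label{mon}
\end{equation}
The Ansatz used in \cite{monasson,cgpm} is ${\cal F}(x)=xF_{1RSB}(q(x),x)$, where $q(x)$ is a smooth branch of solutions of $\partial_qF_{1RSB}=0$. The dependence of $q$ on $x$ does not contribute to ${\cal F}'$, so (\ref{mon}) is the same as (\ref{weak}) and (\ref{two}).

The real replicas can also be seen directly in (\ref{A}), for any $n$. If $x$ is a positive integer, expand each factor $[2\cosh(h+z_a)]^x$ as a sum over $x$ spins, and average as in (\ref{spins}). The self-interactions of the spins give $\frac{\beta^2}{2}x\tr Q$, and
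\[
x(1-Q_{aa})^2-x^2Q_{aa}^2+2xQ_{aa}=x-x(x-1)Q_{aa}^2\ .
\]
Hence $A(Q)$ is the action (\ref{ASK}) of $nx$ replicas arranged in $n$ groups of $x$, with overlap $Q_{ab}$ between distinct replicas of groups $a$ and $b$. The groups are the additional step of replica symmetry breaking found in \cite{cgpm,acgpt}.

\section{Conclusions}

The formal equivalence of the TAP and replica methods follows from two formulas, the completed squares (\ref{G}) and the one-site integral (\ref{site}). The first shows that at a BRST point with $B=0$ each site feels only a Gaussian field. The second evaluates the action there, and reduces the saddle point equations to $\tilde Q=Q$. Setting $x=1$ gives the identity of the replicated actions, and setting $n=1$ gives the relation between the annealed complexity and the one-step free energy. The dominance and stability of these saddle points, and the validity of the limit $n\to0$, lie outside this argument, as they lie outside the original one.

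\end{document}
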